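\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}
\newcommand{\I}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\Bur}{\mathcal B}
\newcommand{\Def}{\mathcal E}

\begin{document}

\title[Sharp continuity of R\'enyi conditional entropies]{Sharp Continuity of R\'enyi Conditional Entropies: Petz Orders below One Half, and Non-optimized Entropies at Small Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng and Liu found the sharp modulus of continuity $\Gamma_{\alpha,D}(\delta)$, in trace distance, of the optimized Petz and sandwiched R\'enyi conditional entropies of order $\alpha\in[\frac12,1)$. We extend their theorem in two directions. First, $\Gamma_{\alpha,D}$ is the exact modulus of the optimized Petz entropy for every $\alpha\in(0,1)$, and of the optimized $(\alpha,z)$ entropy whenever $\max\{\alpha,1-\alpha\}\le z\le1$. Second, for the same parameters it is the exact modulus of the \emph{non-optimized} entropy, for arbitrary states, up to a distance $\delta_0(\alpha,z)>0$ that depends on neither dimension. For $\alpha\in[\frac12,1)$ one may take $\delta_0=1/50$ in the sandwiched case and $\delta_0=10^{-5}$ in the Petz case. The restriction on the distance is not needed for equal marginals, for classical conditioning, or for Petz and sandwiched orders sufficiently close to one, depending on the effective dimension $D$. Whether it can always be removed remains open.

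The proof reduces an arbitrary pair of states to a mixture without losing the sharp constant. The change of the marginal is then controlled by a single measurement and by a Bures-distance remainder for a trace inequality between operator powers.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A uniform continuity bound says how far an entropy can move when the state moves by at most $\delta$ in trace distance. For the von Neumann entropy the answer is the Fannes--Audenaert inequality \cite{Fan73,Aud07}. For the conditional entropy, estimates independent of the conditioning system are due to Alicki and Fannes \cite{AF04} and to Winter \cite{Win16}. The optimal estimate was found first for probability distributions \cite{AS20}, then for states with a common marginal \cite{BLT25,ABD25}, and finally for all states by Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCK26}.

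Each R\'enyi divergence defines two conditional entropies. The optimized entropy $H^\uparrow$ compares $\rho_{\A\B}$ with the best operator of the form $\I_\A\otimes\eta_\B$, and the non-optimized entropy $H^\downarrow$ compares it with $\I_\A\otimes\rho_\B$. For $H^\uparrow$ and $\alpha<1$, Jabbour and Datta \cite{JD22} settled the case of classical conditioning. Fully quantum estimates appear in \cite{MD22,BCGM23} and, in terms of fidelity, in \cite{TT26}. Put $r:=\min\{d_\A,d_\B\}$ and $D:=d_\A r$. Cheng and Liu \cite{CL26} proved that for $\alpha\in[\frac12,1)$ the optimized Petz and sandwiched entropies have the exact modulus
\begin{equation}\label{eq:Gamma}
\Gamma_{\alpha,D}(\delta):=\frac1{1-\alpha}\log\left[(1-\varepsilon)^\alpha+(D-1)^{1-\alpha}\varepsilon^\alpha\right],
\qquad \varepsilon:=\min\{\delta,1-D^{-1}\}.
\end{equation}
Among the problems they left open are the Petz orders below $\frac12$, the $(\alpha,z)$ family, and the non-optimized entropies \cite[Sections 7.3 and 7.5]{CL26}.

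Much less is known about $H^\downarrow$. For the sandwiched entropy of order $\alpha\in[\frac12,1)$, and assuming $\rho_\B=\sigma_\B$, Vershynina \cite{Ver25} obtained the bound $\log(1+\delta)+\frac1{1-\alpha}\log(1+\delta^\alpha d_\A^{2(1-\alpha)})$. The bounds for non-optimized entropies in \cite{BCGM23,CC26} allow different marginals, but require a lower bound on the eigenvalues of the states.

We prove that \eqref{eq:Gamma} is the exact modulus of $H^\uparrow_{\alpha,z}$ for all $0<\alpha<1$ and $\max\{\alpha,1-\alpha\}\le z\le1$. This includes every Petz order in $(0,1)$. Our second result, which takes most of the work, is that \eqref{eq:Gamma} is also the exact modulus of $H^\downarrow_{\alpha,z}$ on a dimension-independent interval $0\le\delta\le\delta_0(\alpha,z)$. No assumption is made on the marginals or the spectra. For larger $\delta$ we prove the non-optimized bound only in several cases, listed in Theorems \ref{thm:down} and \ref{thm:classical}. One of them is Vershynina's setting, where we obtain the optimal bound at every distance.

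The argument of \cite{CL26} estimates a gradient at a comparison point, and needs the operator convexity of $x^{1/\alpha}$. We return instead to mixtures, as in \cite{AF04,Win16}, and insert into them the complementary state introduced in \cite{BCK26}. This gives an identity
\[
(1-\delta)\rho+\delta\chi=(1-\delta)\sigma+\delta\sigma',
\]
in which the entropy of $\chi$ exceeds the minimum by at least $\Gamma_{\alpha,D}(\delta)$. Concavity bounds the left side from below. The right side is bounded from above by a refinement of the subadditivity step in \cite{MD22}.

For $H^\downarrow$ there is a further difficulty: the reference operator moves with the state. We show that the resulting error is at most the sum of two terms that the first proof discards. One comes from the excess of the entropy of $\sigma$ over its minimum. The other is the remainder in the mixture estimate.

Section \ref{sec:results} contains the statements and the standard facts we use. Section \ref{sec:saturation} treats the equality case and the reduction to mixtures. The two main theorems are proved in Sections \ref{sec:up} and \ref{sec:down}. Section \ref{sec:classical} is devoted to classical conditioning, and Section \ref{sec:discussion} to what remains open. The matrix inequalities are proved in Appendix \ref{sec:technical}.

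\section{Main results and elementary ingredients}\label{sec:results}

Spaces are finite dimensional, $\log$ is the natural logarithm, and $T(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$. Call $(\alpha,z)$ \emph{admissible} if $0<\alpha<1$ and $\max\{\alpha,1-\alpha\}\le z\le1$. We write
\[
\mu:=\frac\alpha z\in(0,1],\qquad \nu:=\frac{1-\alpha}z\in(0,1],\qquad \gamma:=\frac{1-\alpha}\alpha,\qquad L:=D^{1-\alpha},\qquad k:=1-\frac1D .
\]
For $X,Y\ge0$ let
\[
Q(X\|Y):=\Tr\left[\bigl(Y^{\nu/2}X^\mu Y^{\nu/2}\bigr)^z\right].
\]
The $(\alpha,z)$ divergence \cite{AD15} is $D_{\alpha,z}:=\frac1{\alpha-1}\log Q$, and the conditional entropies are
\[
H^\uparrow_{\alpha,z}(\A|\B)_\rho:=-\min_{\eta_\B}D_{\alpha,z}(\rho_{\A\B}\|\I_\A\otimes\eta_\B),
\qquad
H^\downarrow_{\alpha,z}(\A|\B)_\rho:=-D_{\alpha,z}(\rho_{\A\B}\|\I_\A\otimes\rho_\B),
\]
with the minimum taken over states. The Petz case is $z=1$. The sandwiched case is $z=\alpha\ge\frac12$.

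\begin{theorem}[Optimized sharp continuity bound]\label{thm:up}
Let $(\alpha,z)$ be admissible, and let $\rho_{\A\B},\sigma_{\A\B}$ be states with $T(\rho,\sigma)\le\delta\le1$. Then
\[
\boxed{\ \left|H^\uparrow_{\alpha,z}(\A|\B)_\rho-H^\uparrow_{\alpha,z}(\A|\B)_\sigma\right|\le\Gamma_{\alpha,D}(\delta).\ }
\]
For every $\delta$, some pair attains equality.
\end{theorem}

\begin{theorem}[Non-optimized sharp continuity bound]\label{thm:down}
Let $(\alpha,z)$ be admissible, and let $\rho_{\A\B},\sigma_{\A\B}$ be states with $T(\rho,\sigma)\le\delta\le1$. Then
\begin{equation}\label{eq:down}
\boxed{\ \left|H^\downarrow_{\alpha,z}(\A|\B)_\rho-H^\downarrow_{\alpha,z}(\A|\B)_\sigma\right|\le\Gamma_{\alpha,D}(\delta)\ }
\end{equation}
holds, and is optimal, in each of the following cases.
\begin{enumerate}
\item[(a)] $\delta\le\delta_0(\alpha,z)$, where $\delta_0(\alpha,z)>0$ is independent of $d_\A$ and $d_\B$. One may take
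\[
\delta_0(\alpha,\alpha)=\tfrac1{50}\quad\text{and}\quad\delta_0(\alpha,1)=10^{-5}\quad(\alpha\ge\tfrac12),
\qquad \delta_0(\alpha,1)=\tfrac{\alpha^6}{250}\quad(\alpha<\tfrac12).
\]
\item[(b)] $\delta$ is arbitrary, $z\in\{\alpha,1\}$, and $\alpha\ge\alpha_0(D)$, for a suitable $\alpha_0(D)<1$.
\item[(c)] $\delta\le\delta_1$ for any prescribed $\delta_1<1$, $z>2(1-\alpha)$, and $D\ge D_0(\alpha,z,\delta_1)$, for a suitable $D_0$.
\item[(d)] $\delta$ is arbitrary and $\rho_\B=\sigma_\B$.
\end{enumerate}
\end{theorem}

Cases (b) and (c) follow from (a) and the explicit sufficient condition \eqref{eq:criterion}.

\subsection{Elementary ingredients}

The functional $Q$ is continuous and additive on direct sums. It has degree $\alpha$ in $X$ and degree $1-\alpha$ in $Y$, and $Q(X\|X)=\Tr X$. For admissible parameters it is jointly concave, and it does not decrease when a channel is applied to both arguments \cite{Hia13,AD15}. In particular,
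\begin{equation}\label{eq:Qfacts}
Q(X+X'\|Y+Y')\ge Q(X\|Y)+Q(X'\|Y'),\qquad Q(X\|Y)\le(\Tr X)^\alpha(\Tr Y)^{1-\alpha}.
\end{equation}

For $\alpha=z=\frac12$, $Q$ is the fidelity $\Fid(X,Y)=\|X^{1/2}Y^{1/2}\|_1$. The Bures distance, defined by
\[
\Bur(X,Y)^2:=\Tr X+\Tr Y-2\Fid(X,Y),
\]
is a metric on positive operators and is at most $\|X^{1/2}-Y^{1/2}\|_2$ \cite{BJL19}. By the facts above, it contracts under channels and satisfies $\Bur(X+Z,Y+Z)\le\Bur(X,Y)$ for $Z\ge0$.

We write $\mathrm D_{s,X}$ for the Fr\'echet derivative of the $s$-th power at $X>0$. It is self-adjoint for the Hilbert--Schmidt product, and it is a positive map for $0<s\le1$. Standard facts about operator monotone and operator concave powers can be found in \cite{Bha97}.

For $\eta\ge0$ on $\B$ put $\widehat\eta:=r\I_\A\otimes\eta$, so that $\Tr\widehat\eta=D\Tr\eta$. Schmidt-rank domination (\cite{TH00}; see also \cite{BCK26,CL26}) states that
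\begin{equation}\label{eq:dom}
\rho_{\A\B}\le\widehat\rho_\B\qquad\text{for every }\rho_{\A\B}\ge0.
\end{equation}
Define
\[
F^\downarrow(\rho):=Q(\rho\|\widehat\rho_\B),\qquad F^\uparrow(\rho):=\max_{\eta\text{ a state}}Q(\rho\|\widehat\eta).
\]
For either arrow, $H_{\alpha,z}=\frac1{1-\alpha}\log F-\log r$.

\begin{lemma}[Range and concavity]\label{lem:range}
On states, $1\le F^\downarrow\le F^\uparrow\le L$. The functions $F^\downarrow$ and $(F^\uparrow)^{1/\alpha}$ are concave.
\end{lemma}

\begin{proof}
By \eqref{eq:dom} and \eqref{eq:Qfacts}, $F^\downarrow(\rho)\ge Q(\rho\|\rho)=1$ and $F^\uparrow\le L$. Concavity of $F^\downarrow$ follows from joint concavity of $Q$. Optimizing over the trace of $\eta$ gives
\[
\alpha F^\uparrow(\rho)^{1/\alpha}=\sup_{\eta\ge0}\bigl\{Q(\rho\|\widehat\eta)-(1-\alpha)\Tr\eta\bigr\}.
\]
This is a partial supremum of a jointly concave function, hence concave.
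\end{proof}

\section{Saturation of the continuity bound}\label{sec:saturation}

\subsection{The isotropic pair}

If $D=1$, all entropies vanish, so assume $D\ge2$. We use the equality pair of \cite{BCK26,CL26}. Let $\Phi$ be maximally entangled of Schmidt rank $r$, with $\B$-marginal $P/r$, and let
\[
\rho_\varepsilon:=(1-\varepsilon)\Phi+\frac{\varepsilon}{D-1}(\I_\A\otimes P-\Phi),\qquad\varepsilon=\min\{\delta,k\}.
\]
The two states have the same marginal, and $T(\rho_\varepsilon,\Phi)=\varepsilon$. For every state $\eta$ we have $Q(\Phi\|\widehat\eta)=(r^{\nu-1}\Tr[P\eta^\nu])^z\le1$, so $F^\uparrow(\Phi)=F^\downarrow(\Phi)=1$. On the other hand,
\[
F^\uparrow(\rho_\varepsilon)\ge F^\downarrow(\rho_\varepsilon)=(1-\varepsilon)^\alpha+(D-1)^{1-\alpha}\varepsilon^\alpha .
\]
This proves the optimality assertions of both theorems.

The upper bounds are trivial for $\delta=0$ and follow from Lemma \ref{lem:range} for $\delta\ge k$. From now on $0<\delta<k$, and
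\[
a:=(1-\delta)^\alpha,\qquad b:=\Bigl(\frac\delta{D-1}\Bigr)^\alpha,\qquad S:=a+(D-1)b,\qquad t:=\frac{\delta}{(D-1)(1-\delta)},\qquad\vartheta:=t^{1-\alpha}.
\]
Then $0<t<1$ and $t^\alpha=b/a$. Since $\rho$ and $\sigma$ can be interchanged, it suffices to prove
\begin{equation}\label{eq:goal}
F(\rho)\le S\,F(\sigma)
\end{equation}
for the relevant arrow. We may also assume $\sigma>0$. Indeed, mixing both states with the same small amount of the maximally mixed state preserves all hypotheses, and $F$ is continuous.

We will use the following consequence of the identity $\delta a=(D-1)b(1-\delta)\vartheta$:
\begin{equation}\label{eq:Lambda}
\Lambda:=(1-\delta)S-(a-b)=b+(D-1)b(1-\delta)(1-\vartheta)\ \ge\ \max\bigl\{b,\ Db(1-\delta)(1-\vartheta)\bigr\}.
\end{equation}

\subsection{Transferring the equality weights to an arbitrary pair}

Since $T(\rho,\sigma)\le\delta$, there are states $\rho_\pm$ with
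\begin{equation}\label{eq:Jordan}
\rho+\delta\rho_-=\sigma+\delta\rho_+ .
\end{equation}
To obtain them, add a common positive operator of trace $\delta-T(\rho,\sigma)$ to both parts of the Jordan decomposition of $\rho-\sigma$, and divide by $\delta$.

\begin{lemma}[Reduction to a mixture]\label{lem:reduction}
There are states $\chi$ and $\sigma'$ on $\A\B$ such that
\[
(1-\delta)\rho+\delta\chi=(1-\delta)\sigma+\delta\sigma'=:\tau\qquad\text{and}\qquad F^\uparrow(\chi)\ge F^\downarrow(\chi)\ge S .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the $\B$-marginal of $\rho_-$. By \eqref{eq:dom}, $\rho^c:=(\widehat\eta-\rho_-)/(D-1)$ is a state, and its marginal is also $\eta$. Put
\[
\chi:=(1-\delta)\rho_-+\delta\rho^c,\qquad\sigma':=(1-\delta)\rho_++\delta\rho^c .
\]
The identity follows from \eqref{eq:Jordan}. Moreover $\widehat\chi_\B=\rho_-+(D-1)\rho^c$, so \eqref{eq:Qfacts} gives
\[
F^\downarrow(\chi)\ge Q\bigl((1-\delta)\rho_-\|\rho_-\bigr)+Q\bigl(\delta\rho^c\|(D-1)\rho^c\bigr)=S.\qedhere
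\]
\end{proof}

\section{Proof of the optimized sharp continuity bound}\label{sec:up}

The next proposition bounds the mixture from above. Its last assertion is needed only for Theorem \ref{thm:down}(a).

\begin{proposition}[Mixture inequality with remainder]\label{prop:mixture}
Let $\sigma,\sigma'$ be states on any finite-dimensional space, and put $\tau=(1-\delta)\sigma+\delta\sigma'$ and $\pi:=D^{-1}\sigma+k\sigma'$. There is an operator $\xi\ge0$ with $\Tr\xi\le1$ such that, for every $\omega\ge0$ of trace $D$,
\begin{equation}\label{eq:mixture}
Q(\tau\|\omega)\le(a-b)Q(\sigma\|\omega)+\frac{Db}{L}\,Q(\xi\|\omega)\le(a-b)Q(\sigma\|\omega)+Db .
\end{equation}
Moreover,
\begin{equation}\label{eq:remainder}
\Bur(\xi,\pi)^2\le C\,(1-\Tr\xi),\qquad
C:=\begin{cases}0,&\mu=1,\\[1mm]
\dfrac{\bigl(1+\sqrt{2+\lceil\log_2(1/\mu)\rceil}\bigr)^2}{1-t^{\min\{\mu,1-\mu\}}},&\mu<1.\end{cases}
\end{equation}
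\end{proposition}

\noindent See Appendix \ref{app:mixture} for the proof.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Take $\tau$ from Lemma \ref{lem:reduction} and put $R:=(F^\uparrow)^{1/\alpha}$. Maximizing \eqref{eq:mixture} over $\omega=\widehat\eta$ gives $F^\uparrow(\tau)\le(a-b)F^\uparrow(\sigma)+Db$. Since $(a-b)+Db=S$ and the scalar function $x^{1/\alpha}$ is convex,
\[
R(\tau)\le S^{1/\alpha}\Bigl[1+\frac{a-b}S\bigl(R(\sigma)-1\bigr)\Bigr]\le S^{1/\alpha}\bigl[\delta+(1-\delta)R(\sigma)\bigr].
\]
The second step uses $\Lambda\ge0$ and $R(\sigma)\ge1$. Lemmas \ref{lem:range} and \ref{lem:reduction} give $R(\tau)\ge(1-\delta)R(\rho)+\delta S^{1/\alpha}$. Hence $R(\rho)\le S^{1/\alpha}R(\sigma)$, which is \eqref{eq:goal}.
\end{proof}

\section{Proof of the non-optimized sharp continuity bound}\label{sec:down}

If $r=1$, then $F^\downarrow=F^\uparrow$ and Theorem \ref{thm:up} applies. We therefore assume $r\ge2$, so that $D\ge4$. Write $F:=F^\downarrow(\sigma)$, and take $\tau$ and $\sigma'$ from Lemma \ref{lem:reduction}. By concavity, $F^\downarrow(\tau)\ge(1-\delta)F^\downarrow(\rho)+\delta S$. Thus \eqref{eq:goal} follows from
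\begin{equation}\label{eq:target}
F^\downarrow(\tau)\le(a-b)F+Db+\Lambda(F-1),
\end{equation}
because the right side equals $\delta S+(1-\delta)SF$.

Applying \eqref{eq:mixture} with $\omega=\widehat\tau_\B$ produces $Q(\sigma\|\widehat\tau_\B)$ where we need $F=Q(\sigma\|\widehat\sigma_\B)$. The following proposition compares the two through a measurement on $\B$.

\begin{proposition}[Change of the reference marginal]\label{prop:marginal}
Let $\sigma_{\A\B}>0$ be a state and $F=F^\downarrow(\sigma)$. There are a POVM $\{E_j\}$ on $\B$ and numbers $y_j\in(0,L]$ such that, with $s_j:=\Tr[\sigma_\B E_j]$,
\begin{equation}\label{eq:moments}
\sum_js_jy_j=F,\qquad\sum_js_j\frac{(y_j-1)^2}{y_j}\le\frac{F-1}z,
\end{equation}
and such that every state $\eta$ on $\B$ satisfies
\begin{equation}\label{eq:marginal}
Q(\sigma\|\widehat\eta)\le(1-z)F+z\sum_jy_j\,s_j^{1-\nu}\bigl(\Tr[\eta E_j]\bigr)^\nu .
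\end{equation}
\end{proposition}

\noindent See Appendix \ref{app:marginal} for the proof.

\begin{proof}[Proof of Theorem \ref{thm:down}(a)]
With $C$ from \eqref{eq:remainder}, put
\[
\beta:=(1+C)\gamma,\qquad\varrho:=Lb^\gamma=(\delta/k)^{1-\alpha},\qquad\ell:=\log(1/t).
\]
We first prove \eqref{eq:target} under the conditions
\begin{equation}\label{eq:hyp}
\delta\le\tfrac1{50},\qquad\beta\varrho(1-\vartheta)\le\tfrac13,\qquad(4.5+2.5\beta)\varrho\le z\ell,
\end{equation}
and then verify them. Since $\vartheta=b^\gamma(1-\delta)^{\alpha-1}$ and $\delta/k\le1-\delta$, we have
\begin{equation}\label{eq:order}
\varrho\vartheta\le b^\gamma\le\vartheta,\qquad\varrho\le1 .
\end{equation}

\smallskip\noindent\emph{Step 1: measurement.}
Let $s'_j,w_j,\pi_j,x_j$ be the weights that $\sigma',\tau,\pi,\xi$ assign to $\I_\A\otimes E_j$. Then $w_j=(1-\delta)s_j+\delta s'_j$ and $\pi_j=s_j/D+ks'_j$. In \eqref{eq:mixture} take $\omega=\widehat\tau_\B$. Bound the first term by \eqref{eq:marginal} and $s^{1-\nu}w^\nu\le s+\nu(w-s)$, and the second by data processing. Using $\delta=kDb\cdot b^\gamma$, we obtain
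\begin{equation}\label{eq:step1}
F^\downarrow(\tau)\le(a-b)F+Db\sum_j\Bigl[(1-\alpha)k\,u_j(s'_j-s_j)+x_j^\alpha w_j^{1-\alpha}\Bigr],
\qquad u_j:=(a-b)b^\gamma(y_j-1).
\end{equation}
By \eqref{eq:order}, $0<a-b\le1$ and $y_j\le L$,
\begin{equation}\label{eq:ubounds}
u_j\le\varrho-b^\gamma\le\varrho(1-\vartheta),\qquad u_j^2\le\varrho\vartheta\,\frac{(y_j-1)^2}{y_j}.
\end{equation}

\smallskip\noindent\emph{Step 2: using the remainder.}
We claim that for any numbers $h_j>-1/\beta$, with $g_j:=h_j/(1+\beta h_j)$,
\begin{equation}\label{eq:step2}
\sum_jx_j^\alpha w_j^{1-\alpha}\le1+(1-\alpha)\sum_j\bigl[(\e^{h_j}-1)w_j-g_j\pi_j\bigr].
\end{equation}
Put $v_j:=\gamma h_j/(1+\gamma h_j)$. Then $\e^{-\gamma h_j}\le1-v_j$, $1+Cv_j>0$, and $v_j/(1+Cv_j)=\gamma g_j$. The weighted arithmetic--geometric mean inequality gives
\[
x_j^\alpha w_j^{1-\alpha}\le\alpha\e^{-\gamma h_j}x_j+(1-\alpha)\e^{h_j}w_j\le\alpha(1-v_j)x_j+(1-\alpha)\e^{h_j}w_j .
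\]
If $C>0$, then \eqref{eq:remainder}, data processing, and minimization over $\sqrt{x_j}$ give
\[
1-\sum_j(1-v_j)x_j\ge\sum_j\Bigl[v_jx_j+\frac{(\sqrt{x_j}-\sqrt{\pi_j})^2}C\Bigr]\ge\sum_j\frac{v_j\pi_j}{1+Cv_j}=\gamma\sum_jg_j\pi_j .
\]
If $C=0$, then $x_j=\pi_j$ and the two outer expressions are equal. As $\alpha\gamma=1-\alpha$, the claim follows.

\smallskip\noindent\emph{Step 3: eliminating $\sigma'$.}
We choose $g_j$, and with it $h_j=g_j/(1-\beta g_j)$, so that
\begin{equation}\label{eq:root}
g_j-\frac\delta k(\e^{h_j}-1)=u_j .
\end{equation}
To see that this is possible, let $g$ lie between $0$ and $\frac65u_j$, and put $h=g/(1-\beta g)$. By \eqref{eq:hyp} and \eqref{eq:ubounds}, $g\le\frac65$ and $\beta g\le\frac25$. Hence $-1/\beta<h\le2$ and $|h|\le\frac53|g|$, so that $|\e^h-1|\le3.2|h|\le\frac{16}3|g|$. Since $\delta/k\le\frac2{75}$, the second term on the left of \eqref{eq:root} has modulus at most $|g|/6$. The intermediate value theorem gives a solution $g_j$ between $0$ and $\frac65u_j$.

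This solution satisfies $|h_j|\le2|u_j|$. Since $\e^h-1-h\le1.1h^2$ for $h\le2$, and $h_j-g_j=\beta g_jh_j$,
\begin{equation}\label{eq:quad}
\e^{h_j}-1-g_j\le(4.4+2.4\beta)u_j^2 .
\end{equation}
Insert \eqref{eq:step2} into \eqref{eq:step1}. By \eqref{eq:root}, every $s'_j$ cancels, and we are left with
\begin{align*}
F^\downarrow(\tau)-(a-b)F-Db&\le(1-\alpha)Db\sum_js_j(\e^{h_j}-1-g_j)\\
&\le(1-\alpha)Db\,(4.4+2.4\beta)\varrho\vartheta\,\frac{F-1}z\\
&\le Db(1-\delta)\,(1-\alpha)\ell\vartheta\,(F-1).
\end{align*}
The second line uses \eqref{eq:quad}, \eqref{eq:ubounds} and \eqref{eq:moments}. The third uses \eqref{eq:hyp} and $1-\delta\ge0.98$. Finally, $(1-\alpha)\ell\vartheta=\vartheta\log(1/\vartheta)\le1-\vartheta$, so \eqref{eq:Lambda} yields \eqref{eq:target}.

\smallskip\noindent\emph{Step 4: the thresholds.}
For $D\ge4$ and $\delta\le\frac1{50}$ we have $t\le\delta$, $\ell\ge\log147>4.9$, and $\varrho\le(4\delta/3)^{1-\alpha}$. As $\delta\downarrow0$, the constant $\beta$ stays bounded and $\varrho\to0$, uniformly in $D$. Thus \eqref{eq:hyp} holds below some $\delta_0(\alpha,z)>0$.

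For $\alpha\ge\frac12$ put $m:=\log\frac3{16\delta}$, and note that $m\le\ell$. From $1/\alpha\le4^{1-\alpha}$ we get
\[
\gamma\varrho\le(1-\alpha)\e^{-(1-\alpha)m}\le\frac1{\e m},\qquad
\frac{\gamma\varrho}{1-\vartheta}\le\frac{1-\alpha}{\e^{(1-\alpha)m}-1}\le\frac1m .
\]
The three explicit values are now checked as follows.
\begin{itemize}
\item Let $z=\alpha$ and $\delta\le\frac1{50}$. Then $\beta=\gamma$ and $m>2$, so $\beta\varrho<\frac13$. Also
\[
(4.5+2.5\gamma)\varrho/\alpha\le4.5\varrho/\alpha^2\le4.5(64\delta/3)^{1-\alpha}<\ell .
\]
\item Let $z=1$, $\alpha\ge\frac12$ and $\delta\le10^{-5}$. Then $\beta\le8.5\gamma/(1-\vartheta)$ and $m>9.8$. Hence $\beta\varrho(1-\vartheta)\le8.5/(9.8\,\e)<\frac13$ and $\beta\varrho<1$. The left side of the last condition in \eqref{eq:hyp} is below $7<\ell$.
\item Let $z=1$, $\alpha<\frac12$ and $\delta\le\alpha^6/250$. Then $2+\lceil\log_2(1/\alpha)\rceil\le2/\alpha$ and $1-t^\alpha\ge1-\e^{-2\alpha}\ge\alpha$. Hence $C\le4.5/\alpha^2$ and $\beta\le4.5/\alpha^3$. Since $\varrho\le\sqrt{4\delta/3}\le0.074\alpha^3$, we have $\beta\varrho\le\frac13$. The left side of the last condition in \eqref{eq:hyp} is below $1$.\qedhere
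\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:down}(b) and (c)]
Assume $\nu<1$, and put $\kappa:=\nu/(1-\nu)$ and $K:=\kappa L^\kappa(1+\log L)$. We show that \eqref{eq:target} holds whenever
\begin{equation}\label{eq:criterion}
(a-b)K\le\Lambda .
\end{equation}
For $0<y\le L$,
\[
\frac{y^{1+\kappa}-1}{1+\kappa}-(y-1)=\int_1^y(u^\kappa-1)\,\dd u\le(y-1)(y^\kappa-1)\le K\frac{(y-1)^2}y .
\]
For $y\le1$ the last step follows from $1-y^\kappa\le\kappa(1-y)/y$. For $y\ge1$ it follows from $y^\kappa-1\le\kappa y^\kappa\log y$ and $\log y\le(1+\log y)(y-1)/y$.

By H\"older's inequality, the sum in \eqref{eq:marginal} is at most
\[
\Bigl(\sum_js_jy_j^{1+\kappa}\Bigr)^{1/(1+\kappa)}\le1+\sum_js_j\frac{y_j^{1+\kappa}-1}{1+\kappa}.
\]
With \eqref{eq:moments} we get $Q(\sigma\|\widehat\tau_\B)\le F+K(F-1)$. Now \eqref{eq:mixture} and \eqref{eq:criterion} give \eqref{eq:target}.

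By part (a), only $\delta>\delta_0$ needs attention. In case (b), $\Lambda\ge b\ge10^{-5}/(D-1)$, whereas $K\to0$ as $\alpha\uparrow1$ with $D$ fixed. In case (c), $\kappa<1$, so $K=o(L)$ as $D\to\infty$. On the other hand $Db\ge L\delta^\alpha$, so \eqref{eq:Lambda} gives $\Lambda\ge\frac12L\delta_0^\alpha(1-\delta_1)$ for all large $D$, uniformly for $\delta\in[\delta_0,\delta_1]$. Thus \eqref{eq:criterion} holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:down}(d)]
Let $\omega:=\widehat\sigma_\B=\widehat\rho_\B$. We modify the reduction by placing the complement in one extra dimension. On $\A\B\oplus\mathbb C$, extend $\rho$, $\sigma$ and $\omega$ by zero and put
\[
\chi:=(1-\delta)\rho_-\oplus\delta,\qquad\sigma':=(1-\delta)\rho_+\oplus\delta,\qquad\omega_-:=\rho_-\oplus(D-1).
\]
Again $(1-\delta)\rho+\delta\chi=(1-\delta)\sigma+\delta\sigma'$, and $Q(\chi\|\omega_-)=S$. Joint concavity and \eqref{eq:mixture}, with reference operator $(1-\delta)\omega+\delta\omega_-$, give
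\begin{equation}\label{eq:equal}
(1-\delta)F^\downarrow(\rho)+\delta S\le(a-b)\,Q\bigl(\sigma\|(1-\delta)\omega+\delta\rho_-\bigr)+Db .
\end{equation}

We return to the space $\A\B$ and put $Z:=(\omega^{\nu/2}\sigma^\mu\omega^{\nu/2})^z$. From $\sigma\le\omega$ and operator monotonicity, $Z\le\omega$. The derivative of the concave function $Q(\sigma\|\cdot)$ at $\omega$ in the direction $H$ is
\[
z\Tr\bigl[\omega^{-\nu/2}Z\omega^{-\nu/2}\,\mathrm D_{\nu,\omega}(H)\bigr].
\]
For $H=\omega$ it equals $(1-\alpha)F\ge1-\alpha$. For $H=\rho_-$ it is at most $z\Tr[\omega^{1-\nu}\mathrm D_{\nu,\omega}(\rho_-)]=1-\alpha$. Hence $Q(\sigma\|(1-\delta)\omega+\delta\rho_-)\le F$. The right side of \eqref{eq:equal} is therefore at most $(a-b)F+Db\le\delta S+(1-\delta)SF$, which proves \eqref{eq:goal}.
\end{proof}

\section{Classical conditioning: all distances}\label{sec:classical}

Let $\rho=\sum_yp_y\rho^y_\A\otimes|y\rangle\langle y|$, where the $\rho^y$ are states. The non-optimized entropy is then independent of $z$ and equals
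\[
H^\downarrow_\alpha(\A|\B)_\rho=\frac1{1-\alpha}\log F_{\rm c}(\rho),\qquad F_{\rm c}(\rho):=\sum_yp_y\Tr[(\rho^y)^\alpha].
\]
The following is the non-optimized counterpart of the theorem of Jabbour and Datta \cite{JD22}. Its proof uses a supporting operator, in the manner of \cite{BCK26,CL26}.

\begin{theorem}[Classical conditioning]\label{thm:classical}
Let $0<\alpha<1$. If $\rho$ and $\sigma$ are classical on $\B$ in the same basis and $T(\rho,\sigma)\le\delta\le1$, then
\[
\bigl|H^\downarrow_\alpha(\A|\B)_\rho-H^\downarrow_\alpha(\A|\B)_\sigma\bigr|\le\Gamma_{\alpha,d_\A}(\delta).
\]
The bound is optimal for every $\delta$.
\end{theorem}

\begin{proof}
Optimality holds already for trivial $\B$, and the case $\delta\ge1-1/d_\A$ follows from $1\le F_{\rm c}\le d_\A^{1-\alpha}$. For $0<\delta<1-1/d_\A$, define $a,b,S$ with $D=d_\A$. Then $S=(1-\delta)a^{-\gamma}+\delta b^{-\gamma}$, so $a^{-\gamma}\le S\le b^{-\gamma}$. Put
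\[
g_-:=\alpha a^{-\gamma}+(1-\alpha)S\le S,\qquad g_+:=\alpha b^{-\gamma}+(1-\alpha)S,\qquad\theta_0:=(b^{-\gamma}/S)^\alpha\ge1 .
\]
For each $y$, let $f:=\Tr[(\sigma^y)^\alpha]\ge1$ and $\theta:=\min\{f,\theta_0\}$, and define
\[
Y:=\theta\bigl[(a-b)(\sigma^y)^\alpha/f+b\I\bigr],\qquad G_y:=\alpha Y^{-\gamma}+(1-\alpha)\theta S\,\I .
\]
Here $\Tr Y=\theta S$. Pinching $\rho^y$ in an eigenbasis of $Y$ and applying the arithmetic--geometric mean inequality gives $\Tr[(\rho^y)^\alpha]\le\Tr[\rho^yG_y]$.

The function $\theta\mapsto\alpha x\theta^{-\gamma}+(1-\alpha)S\theta$ decreases up to $(x/S)^\alpha$ and increases afterwards. Since $b\theta\I\le Y\le a\theta\I$ and $1\le\theta\le\theta_0$, this gives $g_-\I\le G_y\le g_+\I$.

Next we claim that
\begin{equation}\label{eq:anchor}
\Tr[\sigma^yG_y]\le g_-+S(f-1).
\end{equation}
The operator $Y$ commutes with $\sigma^y$ and dominates both $a\theta(\sigma^y)^\alpha/f$ and $b\theta\I$. With $f_1:=(a/b)^{1-\alpha}$, it follows that
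\[
\Tr[\sigma^yG_y]\le\alpha(a\theta)^{-\gamma}\min\{f,f_1\}^{1/\alpha}+(1-\alpha)S\theta=:\varphi(f).
\]
Put $x:=a^{-\gamma}/S\le1$, so that $\theta_0=f_1x^\alpha\le f_1$. For $f\le\theta_0$ we have $\varphi(f)=g_-f\le g_-+S(f-1)$. For $f\ge f_1$ we have $\varphi(f)=S\theta_0\le g_-+S(f_1-1)$, because $\alpha(1-x)\le f_1(1-x^\alpha)$. On $[\theta_0,f_1]$ the function $\varphi$ is convex, so the two endpoint bounds suffice. This proves \eqref{eq:anchor}.

With $G:=\sum_yG_y\otimes|y\rangle\langle y|$ we conclude that
\[
F_{\rm c}(\rho)\le\Tr[G\sigma]+\delta(g_+-g_-)\le(1-\delta)g_-+\delta g_++S\bigl(F_{\rm c}(\sigma)-1\bigr)=S\,F_{\rm c}(\sigma).\qedhere
\]
\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{Larger distances}
We have not proved \eqref{eq:down} for all fully quantum pairs when $\delta_0<\delta<1-1/D$. Cases (b)--(d) and Theorem \ref{thm:classical} suggest that it holds there too. The values of $\delta_0$ were chosen for ease of verification. For given $\alpha$, $z$ and $D\ge4$, the conditions \eqref{eq:hyp} and \eqref{eq:criterion} can be tested directly.

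\subsection{Other parameters}
For $\alpha<1$, data processing also holds when $z>1$. Our proof of Proposition \ref{prop:mixture} uses that $x^{z-1}$ is operator decreasing, so it does not cover that region. Orders $\alpha>1$ are not treated here.

\appendix

\section{Technical lemmas}\label{sec:technical}

\subsection{A Bures-distance remainder}

For $p>1$ and $X,M\ge0$, put $N:=X+M$ and
\[
\Def_p(X,M):=\Tr[N^p-X^p-M^p].
\]
McCarthy's inequality \cite{McC67} says that $\Def_p\ge0$. When $N^p\ge X^p$, this is also a case of the inequality of Birman, Koplienko and Solomyak \cite{BKS75,And88}. We need quantitative versions.

If $v$ is a unit eigenvector of $X$ with eigenvalue $x$, then
\begin{equation}\label{eq:diag}
\langle v|N^u|v\rangle\ge x^u\qquad(u\ge0).
\end{equation}
This follows from operator monotonicity for $u\le1$ and from Jensen's inequality for $u\ge1$.

\begin{lemma}\label{lem:defect}
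For $p>1$, $X,M\ge0$ and $0<\theta\le1$,
\[
\Bur(N^p,X^p+M^p)^2\le\Def_p(X,M),\qquad\Def_p(\theta X,M)\le\theta^{\min\{1,p-1\}}\Def_p(X,M).
\]
\end{lemma}

\begin{proof}
By continuity we may assume $X,M>0$. With $u=(p-1)/2$, write $N^p=N^uXN^u+N^uMN^u$. By \eqref{eq:diag},
\[
\Fid(N^uXN^u,X^p)=\|X^{1/2}N^uX^{p/2}\|_1\ge\Tr[X^{(p+1)/2}N^u]\ge\Tr X^p,
\]
and likewise for $M$. Superadditivity gives $\Fid(N^p,X^p+M^p)\ge\Tr[X^p+M^p]$, which is the first claim.

For the second claim, put $\phi(s):=\Def_p(sX,M)$ and $N_s:=sX+M$. Then $\phi(0)=0$ and
\[
\phi''(s)/p=\Tr[X\,\mathrm D_{p-1,N_s}(X)]-\Tr[X\,\mathrm D_{p-1,sX}(X)].
\]
Suppose $p\ge2$. The divided differences of $x^{p-1}$ are at least $(p-1)(xy)^{(p-2)/2}$. So the first trace is at least
\[
(p-1)\Tr\bigl[(N_s^{(p-2)/2}X)^2\bigr]\ge(p-1)s^{p-2}\Tr X^p .
\]
Here we kept only the diagonal terms in an eigenbasis of $X$ and used \eqref{eq:diag}. The right side is the second trace. Thus $\phi$ is convex, and $\phi(\theta)\le\theta\phi(1)$.

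Suppose $1<p<2$. Then $\Tr[X\,\mathrm D_{p-1,Y}(X)]$ is a positive multiple of $\int_0^\infty\lambda^{p-1}\Tr[(X(\lambda+Y)^{-1})^2]\,\dd\lambda$, which decreases in $Y$. So $\phi$ is concave. By symmetry, so is $s\mapsto\Def_p(X,sM)$. Hence
\[
\Def_p(\theta X,M)=\theta^p\Def_p(X,M/\theta)\le\theta^{p-1}\Def_p(X,M).\qedhere
\]
\end{proof}

\begin{theorem}[Stability of differences of powers]\label{thm:stability}
Let $p>1$ and $X,M\ge0$, and assume that $P:=N^p-X^p\ge0$. Then
\[
\Bur(P,M^p)^2\le\bigl(2+\lceil\log_2p\rceil\bigr)\,\Def_p(X,M).
\]
\end{theorem}

\begin{proof}
Put $\Sigma:=X^p$, so that $M=(\Sigma+P)^{1/p}-\Sigma^{1/p}$. Both $\Bur(P,M^p)$ and $\Def_p(X,M)=\Tr P-\Tr M^p$ are continuous in $(\Sigma,P,p)$. We may thus assume $\Sigma,P>0$, which gives $X,M>0$. The case $p=2$ follows from the case $p<2$ by taking a limit.

\smallskip\noindent\emph{Step 1: a decomposition for $1<p<2$.}
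With $c:=\pi^{-1}\sin((p-1)\pi)$,
\begin{equation}\label{eq:integrals}
x^p=c\int_0^\infty\lambda^{p-1}\Bigl[\frac x\lambda-\frac x{\lambda+x}\Bigr]\dd\lambda
=pc\int_0^\infty\lambda^{p-1}\Bigl[\frac x\lambda-\log\Bigl(1+\frac x\lambda\Bigr)\Bigr]\dd\lambda .
\end{equation}
Fix $\lambda>0$ and write
\[
J_Y:=Y(\lambda+Y)^{-1},\qquad K:=\I-J_M,\qquad A:=J_X^{1/2}J_MJ_X^{1/2},
\]
so that $0<A<\I$. The Woodbury identity gives
\[
J_N-J_M=K(J_X^{-1}-J_M)^{-1}K=KJ_X^{1/2}(\I-A)^{-1}J_X^{1/2}K .
\]
Therefore $J_X+J_M-J_N=U_\lambda-V_\lambda$, where
\[
U_\lambda:=J_X-KJ_XK,\qquad V_\lambda:=KJ_X^{1/2}A(\I-A)^{-1}J_X^{1/2}K\ge0 .
\]
Since $J_X^{1/2}K^2J_X^{1/2}\le J_X-A\le\I-A$, we have
\[
\Tr V_\lambda\le\Tr A\le-\log\det(\I-A)=\Tr\bigl[\log(\I+X/\lambda)+\log(\I+M/\lambda)-\log(\I+N/\lambda)\bigr].
\]
The equality comes from $\I-J_XJ_M=(\I+X/\lambda)^{-1}(\I+N/\lambda)(\I+M/\lambda)^{-1}$. Let $U$ and $V$ be the integrals of $U_\lambda$ and $V_\lambda$ against $c\lambda^{p-1}\dd\lambda$. By \eqref{eq:integrals}, both converge, and
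\begin{equation}\label{eq:UV}
P-M^p=U-V,\qquad V\ge0,\qquad\Tr V\le\Def_p(X,M)/p .
\end{equation}

\smallskip\noindent\emph{Step 2: the fidelity for $1<p<2$.}
Work in an eigenbasis of $M$, with eigenvalues $m_i$. Let $\mathcal T$ be entrywise multiplication by the positive semidefinite matrix $[(m_im_j)^{p/2}/(m_i^p+m_j^p)]$. This is a positive map that halves the trace.

We claim that $\mathcal T(U)\ge0$. The entries of $U_\lambda$ are
\[
\frac{\lambda(m_i+m_j)+m_im_j}{(\lambda+m_i)(\lambda+m_j)}\,(J_X)_{ij}.
\]
The Cauchy matrix $[1/(m_i^p+m_j^p)]$ is positive semidefinite. By the Schur product theorem, it remains to see that $[(m_i+m_j)/(m_i^p+m_j^p)]$ is too. This is a result of Kwong \cite{Kwo89}. It holds because $x^{1/p}$ is a positive mixture of the functions $x/(x+s)$, and
\[
\frac1{x+y}\Bigl(\frac x{x+s}+\frac y{y+s}\Bigr)=\frac{s+2xy/(x+y)}{(x+s)(y+s)}
\]
is a positive semidefinite kernel.

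Put $H:=\mathcal T(U)-\mathcal T(V)$. Both terms are positive, so $\|H\|_1-\Tr H\le2\Tr\mathcal T(V)=\Tr V$. By construction, $M^pH+HM^p=M^{p/2}(P-M^p)M^{p/2}$. Equivalently,
\[
(M^p+H)^2=M^{p/2}PM^{p/2}+H^2 .
\]
The trace of the square root is subadditive on positive operators \cite{McC67}. Hence $\Tr[M^p+H]\le\Fid(P,M^p)+\|H\|_1$, and so $\Fid(P,M^p)\ge\Tr M^p-\Tr V$. With \eqref{eq:UV},
\[
\Bur(P,M^p)^2\le\Def_p(X,M)+2\Tr V\le3\,\Def_p(X,M).
\]

\smallskip\noindent\emph{Step 3: the case $p>2$.}
Ando's theorem \cite{And88} states that if $f\ge0$ is operator monotone on $[0,\infty)$, then $f(X+M)-f(X)$ is weakly majorized by $f(M)$. Applied to $f(x)=x/(\lambda+x)$, it gives $\Tr[M^s(J_N-J_X)]\le\Tr[M^sJ_M]$ for $s>0$. By \eqref{eq:integrals} and continuity, for all $X,M\ge0$,
\begin{equation}\label{eq:Ando}
\Tr\bigl[M^s\bigl((X+M)^q-X^q-M^q\bigr)\bigr]\ge0\qquad(1<q\le2,\ s>0).
\end{equation}

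Choose $2=p_0<\dots<p_n=p$ with $p_{i+1}\le2p_i$ and $n=\lceil\log_2p\rceil-1$. Put
\[
M_i:=(\Sigma+P)^{1/p_i}-\Sigma^{1/p_i},\qquad P_i:=M_i^{p_i}.
\]
For $u\ge2$ and $x,y\ge0$, convexity of $x^{u/2}$ gives
\[
(x^{u/2}-y^{u/2})^2\le x^u-y^u-uy^{u-1}(x-y).
\]
Expanding in two eigenbases turns this into the corresponding trace inequality for any two positive operators. Apply it to $M_i$ and $M_{i+1}^q$, with $u=p_i$ and $q=p_{i+1}/p_i$. The trace $\Tr[M_{i+1}^{q(u-1)}(M_i-M_{i+1}^q)]$ is nonnegative by \eqref{eq:Ando} for the pair $(\Sigma^{1/p_{i+1}},M_{i+1})$. Hence
\[
\Bur(P_i,P_{i+1})^2\le\|P_i^{1/2}-P_{i+1}^{1/2}\|_2^2\le\Tr P_i-\Tr P_{i+1}.
\]
The case $p=2$ gives $\Bur(P,P_0)^2\le3(\Tr P-\Tr P_0)$. By the triangle and Cauchy--Schwarz inequalities, $\Bur(P,P_n)^2\le(3+n)(\Tr P-\Tr P_n)$. Since $P_n=M^p$, this is the claim.
\end{proof}

\subsection{The mixture inequality}\label{app:mixture}

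\begin{proof}[Proof of Proposition \ref{prop:mixture}]
Put
\[
p:=1/\mu,\qquad\theta:=t^\mu,\qquad X:=((1-\delta)\sigma)^\mu,\qquad M:=\tau^\mu-X,\qquad\Xi:=(\theta X+M)^p,\qquad\xi:=\frac k\delta\,\Xi .
\]
Operator monotonicity gives $M\ge0$.

For $A,B>0$ and $s>0$, since $x^{z-1}$ is operator decreasing,
\[
\frac{\dd}{\dd s}\Tr(sA+B)^z=z\Tr[A(sA+B)^{z-1}]\le zs^{z-1}\Tr A^z .
\]
Integrating over $[\theta,1]$ and using continuity, we find that for all $A,B\ge0$,
\[
\Tr(A+B)^z\le(1-\theta^z)\Tr A^z+\Tr(\theta A+B)^z .
\]
Take $A=\omega^{\nu/2}X\omega^{\nu/2}$ and $B=\omega^{\nu/2}M\omega^{\nu/2}$. The left side is $Q(\tau\|\omega)$. On the right, $\theta^z=b/a$, $\Tr A^z=aQ(\sigma\|\omega)$, and the last term is $Q(\Xi\|\omega)=(\delta/k)^\alpha Q(\xi\|\omega)$. Since $(\delta/k)^\alpha=Db/L$, this is the first inequality of \eqref{eq:mixture}.

Next, $(X+M)^p-X^p=\delta\sigma'$ and $\frac\delta k\pi=(\theta X)^p+\delta\sigma'$. If $\mu=1$, then $\xi=\pi$ and \eqref{eq:remainder} is trivial. If $\mu<1$, Lemma \ref{lem:defect} gives
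\[
\frac\delta k-\Tr\Xi=\Def_p(X,M)-\Def_p(\theta X,M)\ge\bigl(1-t^{\min\{\mu,1-\mu\}}\bigr)\Def_p(X,M)\ge0 .
\]
By Lemma \ref{lem:defect} and Theorem \ref{thm:stability},
\[
\Bur\bigl(\Xi,\tfrac\delta k\pi\bigr)\le\Bur\bigl(\Xi,(\theta X)^p+M^p\bigr)+\Bur(M^p,\delta\sigma')\le\Bigl(1+\sqrt{2+\lceil\log_2p\rceil}\Bigr)\sqrt{\Def_p(X,M)} .
\]
Because $\Bur^2$ is homogeneous of degree one, the last two displays give \eqref{eq:remainder}. In both cases $\Tr\xi\le1$, so \eqref{eq:Qfacts} gives the second inequality of \eqref{eq:mixture}.
\end{proof}

\subsection{The measurement on the conditioning system}\label{app:marginal}

\begin{proof}[Proof of Proposition \ref{prop:marginal}]
Put
\[
\omega:=\widehat\sigma_\B,\qquad Z:=(\omega^{\nu/2}\sigma^\mu\omega^{\nu/2})^z,\qquad\zeta:=\sigma_\B^{-\nu/2}Z_\B\sigma_\B^{-\nu/2},\qquad Y:=\sigma_\B^{-1/2}Z_\B\sigma_\B^{-1/2},
\]
where $Z_\B=\Tr_\A Z>0$. Let $Y=\sum_jy_j\Pi_j$ be the spectral decomposition, and define
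\[
\zeta_j:=\sigma_\B^{(1-\nu)/2}\Pi_j\sigma_\B^{(1-\nu)/2},\qquad E_j:=\nu^{-1}\mathrm D_{\nu,\sigma_\B}(\zeta_j)\ge0 .
\]
Then $\zeta=\sum_jy_j\zeta_j$ and $\sum_jE_j=\I$. By self-adjointness, $s_j=\Tr[\sigma_\B^\nu\zeta_j]=\Tr[\sigma_\B\Pi_j]$. In particular, $\sum_js_jy_j=\Tr Z=F$.

\smallskip\noindent\emph{The bound $y_j\le L$.}
Apply the operator Jensen inequality for the unital map $d_\A^{-1}\Tr_\A$, first to $x^z$ and then to $x^\mu$. With operator monotonicity of $x^z$, this gives
\[
Z_\B/d_\A\le\bigl(r^\nu\sigma_\B^\nu(\sigma_\B/d_\A)^\mu\bigr)^z=r^{1-\alpha}d_\A^{-\alpha}\sigma_\B .
\]
Thus $Y\le L\I$.

\smallskip\noindent\emph{Proof of \eqref{eq:marginal}.}
For $W\ge0$ on $\B$, let $\psi(W):=\Tr(r^\nu\sigma^{\mu/2}(\I_\A\otimes W)\sigma^{\mu/2})^z$. Then $\psi(\eta^\nu)=Q(\sigma\|\widehat\eta)$, and the gradient of $\psi$ at $\sigma_\B^\nu$ is $z\zeta$. Since $z\le1$, the function $\psi^{1/z}$ is concave, and it is homogeneous of degree one. Its tangent inequality at $\sigma_\B^\nu$ reads
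\begin{equation}\label{eq:tangent}
\psi(W)^{1/z}\le F^{1/z-1}\Tr[\zeta W].
\end{equation}
By the arithmetic--geometric mean inequality, $Q(\sigma\|\widehat\eta)\le(1-z)F+z\sum_jy_j\Tr[\zeta_j\eta^\nu]$.

For every $\lambda>0$, operator concavity at the point $\lambda\sigma_\B$ gives $\eta^\nu\le(1-\nu)\lambda^\nu\sigma_\B^\nu+\lambda^{\nu-1}\mathrm D_{\nu,\sigma_\B}(\eta)$. Hence
\[
\Tr[\zeta_j\eta^\nu]\le\inf_{\lambda>0}\bigl\{(1-\nu)\lambda^\nu s_j+\nu\lambda^{\nu-1}\Tr[\eta E_j]\bigr\}=s_j^{1-\nu}\bigl(\Tr[\eta E_j]\bigr)^\nu,
\]
which proves \eqref{eq:marginal}.

\smallskip\noindent\emph{The second relation in \eqref{eq:moments}.}
Let $K$ be any operator on $\B$, and let $q:=2z/(2z-1)\in[2,\infty]$. H\"older's inequality gives
\[
|\Tr[\sigma_\B K]|\le\bigl\|\sigma^{\mu/2}(\I_\A\otimes K)\omega^{\nu/2}\bigr\|_{2z}\,\bigl\|\omega^{-\nu/2}\sigma^{1-\mu/2}\bigr\|_q .
\]
From $\sigma\le\omega$ we get $\sigma^{1-\mu/2}\omega^{-\nu}\sigma^{1-\mu/2}\le\sigma^{2-1/z}$, so the second norm is at most $1$. The square of the first norm is $\psi(K\sigma_\B^\nu K^\dagger)^{1/z}$. By \eqref{eq:tangent},
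\[
|\Tr[\sigma_\B K]|^2\le F^{1/z-1}\Tr[\zeta K\sigma_\B^\nu K^\dagger].
\]
For $K=\zeta^{-1}\sigma_\B^{1-\nu}$, both traces equal $\Tr[\sigma_\B Y^{-1}]=\sum_js_j/y_j$. This sum is therefore at most $F^{1/z-1}$. Since $0\le1/z-1\le1$,
\[
\sum_js_j\frac{(y_j-1)^2}{y_j}\le(F-1)+(F^{1/z-1}-1)\le\frac{F-1}z.\qedhere
\]
\end{proof}

\end{document}
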